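# Quickest Search for One of Many Change Points: Minimax Rules and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of independent measurements contains $s$ transient changes of duration $T$ at unknown times. A stopping rule whose average run length to a false alarm is at least $\eta$ is scored by the worst-case sum of its conditional probabilities of stopping at the change-points. The Shewhart test has been stated to be optimal for every $s$. This paper determines when that is true and what can be achieved when it is not. Under the Lorden-like criterion, the Shewhart test is exactly optimal among all stopping rules when $\eta\ge s(T+1)$, and this range is sharp. Under the Pollak-like criterion, the order of the optimal value is found for all $s$ and $\eta$. For regular models, the Shewhart test is asymptotically optimal under this criterion if and only if $s=o(\sqrt\eta)$. For $\sqrt\eta\ll s\ll\eta$, the optimal value is found with its exact constant. It is approached by a rule that does not know $s$ and outperforms the Shewhart test by an unbounded factor.

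## I. Introduction

Intermittent faults, repeated intrusions and short vacancies in a spectrum band all produce changes that appear, vanish and recur. A monitor that misses one of them can wait for the next, but it has to react while the change is present. The average delay criteria of Lorden [1] and Pollak [2] were designed for one persistent change and do not express this requirement. Procedures for a single transient change are studied in [3], [4], and detection and estimation of several are studied in [5].

Maximizing the probability of stopping at the change was proposed by Bojdecki [6]. For one change-point and a constraint on the average run length (ARL), the Shewhart test is exactly optimal. This was shown by Pollak and Krieger [7] for a Pollak-like criterion and by Moustakides [8] for a Lorden-like criterion.

The closest works are those of Heydari and Tajer, who extend both criteria to $s$ change-points. In [9] they state that the Shewhart test remains optimal among rules that discard the data preceding the last change. In [10], which also treats longer detection windows, they state this for all stopping times. The argument in [9] applies the single-change bound to each of the $s$ terms. However, the least favorable times cannot be chosen separately, and missed changes leave evidence that a rule can use later. We show that the statement needs qualification for both reasons.

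Let $\beta(a)$ be the power of the best one-sample test of level $a$, so that the Shewhart test scores $s\beta(1/\eta)$. Over all randomized stopping rules we prove the following.

1. Under the Lorden-like criterion, with $s\ge2$, the Shewhart test is exactly optimal for every pair of distributions if and only if $\eta\ge s(T+1)$ (Theorem 3).
2. Under the Pollak-like criterion, the optimal value has order $s\beta(1/\eta+h(s/\eta))$ for all $s$ and $\eta$, where $h$ is an explicit divergence (Theorem 4).
3. For regular models, including Gaussian mean shifts and all bounded likelihood ratios, this value is asymptotic to
$$s\,\beta\Big(\frac1\eta\Big)\ \text{ if } s\ll\sqrt\eta,\qquad\quad s\,\beta\Big(\frac{\sigma^2s^2}{2\eta^2}\Big)\ \text{ if } \sqrt\eta\ll s\ll\eta,$$
with an explicit $\sigma^2$. We also find the exact asymptotic cost of protecting the case $s=1$ at the same time (Theorem 5).
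4. Under the Pollak-like criterion, with $s\ge2$ and a continuously distributed likelihood ratio, the Shewhart test is never exactly optimal. For regular models it is asymptotically optimal if and only if $s=o(\sqrt\eta)$ (Theorem 6).

The scale $\sqrt\eta$, and divergences of Hellinger type such as $h$, are familiar from sparse mixture detection [11], [12] and covert communication [13]. We borrow the device of a random configuration from that literature. The added difficulty here is that the criterion conditions on survival, which can have exponentially small probability and which biases the evidence.

Section II sets up the problem. Section III proves the upper bounds, constructs the rules and establishes their optimality. Section IV evaluates an example, and Section V concludes.

## II. Model and Formulation

### A. Data Model

Let $F_0\ne F_1$ be mutually absolutely continuous distributions. Fix $T\ge1$ and put $d=T+1$. A configuration is a set $\gamma=\{\gamma_1<\dots<\gamma_s\}\subset\mathbb N$ with $\gamma_{i+1}-\gamma_i\ge d$. Under $\mathbb P_\gamma$ the measurements $X_t$ are independent, with law $F_1$ on $\mathcal S=\bigcup_i\{\gamma_i,\dots,\gamma_i+T-1\}$ and law $F_0$ elsewhere. Under $\mathbb P_\infty$ they all have law $F_0$. Define
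$$\ell_t=\frac{dF_1}{dF_0}(X_t),\qquad \Lambda_t=\ell_t\cdots\ell_{t+T-1},\qquad M=\mathbb E_\infty\ell_1^2,$$
$$\sigma^2=\sum_{|k|<T}\big(M^{T-|k|}-1\big),\qquad h(\rho)=\mathbb E_\infty\,\varphi\big(\rho(\Lambda_1-1)\big),\tag{1}$$
where $\varphi(x)=\min\{x^2,|x|\}$. When $M<\infty$, the terms of $\sigma^2$ are the autocovariances of $(\Lambda_t)$ under $\mathbb P_\infty$.

The function $h$ is positive and nondecreasing. It satisfies $h(\rho)\le2\rho$, and $h(c\rho)\le c^2h(\rho)$ for $c\ge1$. By dominated convergence, $h(\rho)=o(\rho)$ as $\rho\to0$.

Let $U_t$ be the randomized $p$-value of $\ell_t$. It is uniform under $F_0$ and has distribution function $\beta$ under $F_1$, with $\ell_t=\beta'(U_t)$ almost surely. The function $\beta$ is a concave increasing bijection of $[0,1]$, and we set $\beta(a)=1$ for $a>1$. Concavity gives $\beta(ca)\le c\beta(a)$ for $c\ge1$.

We call the model *regular* if $M<\infty$ and, for some $\kappa>0$,
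$$\beta(ca)/\beta(a)\to c^\kappa\quad\text{as }a\to0,\text{ for every }c>0.\tag{2}$$
By monotonicity, this convergence is locally uniform in $c$. Gaussian mean shifts and bounded likelihood ratios are regular with $\kappa=1$. When $M<\infty$, the Cauchy–Schwarz inequality gives
$$\beta(a)\le\Big(a\int_0^a\beta'^2\Big)^{1/2}=o(\sqrt a).\tag{3}$$

### B. Problem Formulation

A rule is a stopping time $\tau\ge1$ of the filtration $(\mathcal F_t)$ generated by the measurements and by independent randomization. For each $s$, the criteria of [9], [10] are
$$\mathcal L^s_{\rm P}(\tau)=\inf_{|\gamma|=s}\sum_{i=1}^s\mathbb P_\gamma(\tau=\gamma_i\mid\tau\ge\gamma_i),$$
$$\mathcal L^s_{\rm L}(\tau)=\inf_{|\gamma|=s}\sum_{i=1}^s\operatorname{ess\,inf}\,\mathbb P_\gamma(\tau=\gamma_i\mid\mathcal F_{\gamma_i-1},\tau\ge\gamma_i).$$
A term conditioned on a null event may be assigned any fixed value in $[0,1]$. Both criteria are nondecreasing in $s$, so a further infimum over $s$ would only return the single-change problem.

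For $\eta>1$, call $\tau$ *feasible* if $\mathbb E_\infty\tau\ge\eta$. Let $V_{\rm P}(s,\eta)$ and $V_{\rm L}(s,\eta)$ be the suprema of the two criteria over feasible rules. Throughout, $\rho=s/\eta$.

When $s$ is unknown, one may also want a guarantee for a single change. For $\lambda\in[0,1)$, let $\mathcal C(\eta,\lambda)$ be the class of feasible rules with $\mathcal L^1_{\rm P}(\tau)\ge\beta(\lambda/\eta)$. Let $V^\lambda_{\rm P}(s,\eta)$ be the supremum of $\mathcal L_{\rm P}^s$ over this class, so that $V^0_{\rm P}=V_{\rm P}$. Define $H_\lambda$ by $\int_0^{H_\lambda}e^{-\lambda v}dv=1$, that is,
$$H_0=1,\qquad H_\lambda=-\lambda^{-1}\log(1-\lambda).$$
In all limits $F_0,F_1,T$ are fixed. The main asymptotic regime is
$$s^2/\eta\to\infty,\qquad s/\eta\to0.\tag{4}$$

We use the Neyman–Pearson lemma in the following form. Suppose that $\mathbb Q_0$ and $\mathbb Q_1$ agree on $\mathcal F_{t-1}$, and that $\mathbb Q_j$ then draws $X_t$ independently from $F_j$. Treating the past as randomization gives
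$$\mathbb Q_1(A)\le\beta(\mathbb Q_0(A)),\qquad A\in\mathcal F_t.\tag{5}$$

## III. Quickest Search Rules

We first bound the two values from above. We then introduce Shewhart tests with adaptive levels, and finally show that the bounds are met.

### A. Upper Bounds on the Objective Functions

**Theorem 1 (Lorden-like upper bound).** For all $s$ and $\eta$,
$$V_{\rm L}(s,\eta)\le s\beta(1/\eta)+(s-\eta/d)^+\big(1-\beta(1/\eta)\big).$$

*Proof.* Fix a feasible $\tau$ and let $S_t=\mathbb P_\infty(\tau\ge t)$. The function $\mathbb P_\gamma(\tau=t\mid\mathcal F_{t-1})$ is the same for all $\gamma\ni t$, and the laws on $\mathcal F_{t-1}$ are equivalent. Hence a change-point at $t$ contributes a number $b_t\le1$ that does not depend on the other change-points. By (5), $b_t\le\beta(\mathbb P_\infty(\tau=t)/S_t)$ when $S_t>0$.

Fix $\eta'\in(1,\eta)$ and $n$ with $A=\sum_{t\le n}S_t\ge\eta'$. Put $k=\min\{s,\eta'/d\}$, and $x_t=kS_t/A\le1/d$ for $t\le n$. Jensen's inequality gives $\sum_{t\le n}x_tb_t\le k\beta(1/\eta')$. Append finitely many further weights in $[0,1/d]$ so that $\sum_tx_t=s$.

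We now use systematic sampling [14]. Let $\zeta$ be uniform on $(0,1]$. Include $t$ in $\gamma$ when the interval $(\sum_{r<t}x_r,\sum_{r\le t}x_r]$ meets $\zeta+\mathbb Z$. Then $|\gamma|=s$, and $t$ is included with probability $x_t$. If $t<t'$ are both included, then $x_t+\dots+x_{t'}>1$, which forces $t'-t\ge d$. So $\gamma$ is a configuration, and
$$\mathcal L^s_{\rm L}(\tau)\le\sum_tx_tb_t\le k\beta(1/\eta')+s-k .$$
Let $\eta'\uparrow\eta$. ∎

The Pollak-like criterion needs two lemmas. The first adapts a window argument of Lai [15].

**Lemma 1.** Let $\tau\in\mathcal C(\eta,\lambda)$ and suppose that $A_n=\sum_{r=0}^{n-1}(1-\lambda/\eta)^r<\eta$. Then some rule $\tau'$ satisfies $\mathcal L^s_{\rm P}(\tau')\ge\mathcal L^s_{\rm P}(\tau)$ and $\mathbb P_\infty(\tau'>n)\ge1-A_n/\eta$.

*Proof.* By (5), $\mathbb P_\infty(\tau=t)\ge(\lambda/\eta)\mathbb P_\infty(\tau\ge t)$ for every $t$. Therefore
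$$\eta\le\mathbb E_\infty\tau\le A_n\sum_{j\ge0}\mathbb P_\infty(\tau>jn).$$
Comparison with a geometric series yields a $j$ with $\mathbb P_\infty(\tau>jn)>0$ and $\mathbb P_\infty(\tau>jn+n\mid\tau>jn)\ge1-A_n/\eta$. Let $\tau'$ simulate $jn$ nominal steps conditioned on $\tau>jn$, and then continue $\tau$ on the actual data. Its criterion is that of $\tau$ with the infimum restricted to $\gamma_1>jn$. ∎

Divide time into *blocks* of length $m+T$, and call the first $m$ instants of a block its *slots*. Choosing at most one slot per block respects the spacing constraint. A change at a uniformly chosen slot of block $k$ has likelihood ratio $\bar\Lambda_k$, the average of $\Lambda_t$ over those slots. Under $\mathbb P_\infty$ the $\bar\Lambda_k$ are i.i.d., with mean $1$ and variance at most $\sigma^2/m$.

**Lemma 2.** Let $\epsilon\in(0,\frac13]$, $n=N(m+T)$ and $p=(1+3\epsilon)s/N\le\frac12$. Suppose that $\mathbb P_\infty(\tau>n)\ge\pi>0$, and put
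$$R=\log2+\Big(1+\frac1\epsilon\Big)\log\frac1\pi+\frac N\epsilon\Big(\mathbb E_\infty\big(1+p(\bar\Lambda_1-1)\big)^{-\epsilon}-1\Big).$$
If $R+1\le\epsilon^4s/(10m^2)$, then
$$\mathcal L^s_{\rm P}(\tau)\le s\,\beta\Big(\frac{(1+4\epsilon)R}{(1-p)Nm}\Big).$$

*Proof.* We build a random configuration on $N$ blocks, avoiding the blocks in which the rule is likely to stop. Let $\gamma'$ be the set chosen before block $k$. For the slots $t$ of block $k$, put $q_t=\mathbb P_{\gamma'}(\tau=t\mid\tau\ge t)$, and let $Q_k$ be their sum.

Call the block *open* if $Q_k\le b$, where $b=R/(\epsilon N)$. An open block is selected with probability $p$, and then receives a change-point at a uniformly chosen slot $t_k$. Other blocks are not selected. Let $\xi_k$ indicate selection. By (5), the change-point $t_k$ contributes at most $\beta(q_{t_k})$ to the criterion.

The resulting mixture of the laws $\mathbb P_\gamma$ has likelihood ratio $L=\prod_k(1+p_k(\bar\Lambda_k-1))$. Here $p_k\in[0,p]$ is the conditional probability of selection given the data of the earlier blocks. The function $p'\mapsto\mathbb E_\infty(1+p'(\bar\Lambda_1-1))^{-\epsilon}$ is convex and minimal at $0$, so it is nondecreasing. Successive conditioning gives
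$$\log\mathbb E_\infty L^{-\epsilon}\le N\Big(\mathbb E_\infty\big(1+p(\bar\Lambda_1-1)\big)^{-\epsilon}-1\Big).$$
By Hölder's inequality,
$$\mathbb E_\infty[L;\tau>n]\ge\pi^{1+1/\epsilon}\big(\mathbb E_\infty L^{-\epsilon}\big)^{-1/\epsilon}\ge2e^{-R}.$$
Thus, with probability at least $e^{-R}$, the configuration satisfies $\mathbb P_\gamma(\tau>n)\ge e^{-R}$. In an unselected block, the $q_t$ are the actual conditional stopping probabilities under $\mathbb P_\gamma$. Such a configuration therefore satisfies
$$\sum_k(1-\xi_k)Q_k\le R.\tag{6}$$

Consider the martingale sums
$$D_1=\sum_{k\text{ open}}(p-\xi_k),\qquad D_2=\sum_{k\text{ open}}\Big(\xi_kq_{t_k}-\frac{p(1-\xi_k)Q_k}{m(1-p)}\Big).$$
Their increments are bounded by $1$ and $b$, and their predictable variations by $2s$ and $4sb^2$. For increments at most $c$ and variation at most $v$, Freedman's inequality [16] bounds the probability of exceeding $x$ by $\exp\{-x^2/(2v+2cx)\}$. So each of the events $D_1>\epsilon s$ and $D_2>\epsilon^2sb/m$ has probability at most $\exp\{-\epsilon^4s/(10m^2)\}\le e^{-R-1}$.

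Some configuration therefore satisfies (6) and avoids both events. By (6), at most $\epsilon N$ of its blocks are not open. Hence
$$\sum_k\xi_k\ge(1-\epsilon)Np-\epsilon s\ge s,$$
$$\sum_k\xi_kq_{t_k}\le\frac{pR}{m(1-p)}+\frac{\epsilon sR}{Nm}\le\frac{(1+4\epsilon)sR}{(1-p)Nm}.$$
Keep its first $s$ change-points and apply Jensen's inequality. ∎

**Theorem 2 (Pollak-like upper bounds).**

(a) There is $C=C(F_0,F_1,T)$ such that $V_{\rm P}(s,\eta)\le Cs\beta(1/\eta+h(\rho))$ for all $s,\eta$.

(b) If $M<\infty$ and $s^2/\eta\to0$, then $V_{\rm P}(s,\eta)\le(1+o(1))\,s\beta(1/\eta)$.

(c) If $M<\infty$ and $\lambda\in[0,1)$ is fixed, then in regime (4),
$$V^\lambda_{\rm P}(s,\eta)\le(1+o(1))\,s\beta\big(\sigma^2\rho^2/(2H_\lambda^2)\big).$$

*Proof.* In each part we first replace the rule by the one given by Lemma 1.

(a) Suppose that $\rho\le\rho_0$ and $s\ge s_0$. Take $m=1$, $\epsilon=\frac13$, $N=\lfloor\eta/(2d)\rfloor$ and $\pi=\frac12$. For small $\rho_0$ we have $p\le8d\rho\le\frac12$. Since $(1+x)^{-1/3}-1+x/3\le C\varphi(x)$ for $x\ge-\frac12$, we get $R\le C(1+\eta h(\rho))$. As $\eta h(\rho)/s=h(\rho)/\rho\to0$ when $\rho\to0$, Lemma 2 applies for small $\rho_0$ and large $s_0$. It gives the claim.

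For $\rho>\rho_0$, use $V_{\rm P}\le s$ and $h(\rho)\ge h(\rho_0)>0$. For $s<s_0$, use $V_{\rm P}(s,\eta)\le V_{\rm P}(s_0,\eta)$ and $h(s_0/\eta)\le s_0^2h(\rho)$.

(b) Fix $\epsilon\in(0,1)$. Let $m=\lfloor\epsilon\eta/s\rfloor$ and $n=s(m+T)$, so that $\mathbb P_\infty(\tau\le n)\le\epsilon+o(1)$. Place one change-point uniformly in each of the $s$ blocks, independently, and let $L_k=\bar\Lambda_1\cdots\bar\Lambda_k$. We have $\mathbb E_\infty(L_s-1)^2\le e^{s\sigma^2/m}-1\to0$. Doob's inequality then gives $\mathbb E_\infty\max_k|L_k-1|\to0$.

Every such configuration satisfies $\mathcal L^s_{\rm P}(\tau)\,\mathbb P_\gamma(\tau>n)\le\sum_k\mathbb P_\gamma(\tau=\gamma_k)$. Averaging, and using (5) and Jensen's inequality, we obtain
$$(1-\epsilon-o(1))\,\mathcal L^s_{\rm P}(\tau)\le\frac1m\sum_{k=1}^s\ \sum_{t\text{ slot of }k}\beta\big(\mathbb E_\infty[L_{k-1};\tau=t]\big)\le s\beta\Big(\frac{\epsilon+o(1)}{sm}\Big).$$
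Since $sm\sim\epsilon\eta$, letting $\epsilon\to0$ proves (b).

(c) Fix $H<H_\lambda$, $\epsilon$ and $m$, and take $N=\lfloor H\eta/(m+T)\rfloor$. Lemma 1 supplies $\pi\to1-\int_0^He^{-\lambda v}dv>0$. For $x\ge-p$, Taylor's formula gives
$$(1+x)^{-\epsilon}\le1-\epsilon x+\tfrac12\epsilon(1+\epsilon)(1-p)^{-2-\epsilon}x^2 .$$
Since $p\to0$ and $s^2/N\to\infty$, it follows that
$$R\le(1+o(1))(1+\epsilon)(1+3\epsilon)^2\frac{\sigma^2s^2}{2Nm}=o(s).$$
Lemma 2 applies, and its argument of $\beta$ is at most
$$(1+o(1))(1+4\epsilon)^4(1+T/m)^2\,\frac{\sigma^2\rho^2}{2H^2}.$$
Let $\epsilon\to0$, $m\to\infty$ and $H\uparrow H_\lambda$. ∎

### B. Shewhart Tests with Adaptive Levels

Given $\mathcal F_{t-1}$-measurable levels $a_t$, consider $\tau=\inf\{t:U_t\le a_t\}$. It satisfies
$$\mathbb P_\gamma(\tau=\gamma_i\mid\tau\ge\gamma_i)=\mathbb E_\gamma[\beta(a_{\gamma_i})\mid\tau\ge\gamma_i].\tag{7}$$
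The Shewhart test $\tau_{\rm s}$ has $a_t=1/\eta$. Its ARL is $\eta$, and both of its criteria equal $s\beta(1/\eta)$.

Our main rule raises its level with the square of the accumulated evidence. Fix $\lambda\in[0,1)$, $H>H_\lambda$, $\delta\in(0,1)$ and $\omega,K>0$, and let $n=\lceil H\eta\rceil$.

Let $\tilde\ell_t$ be the likelihood ratio of the censored variable $Y_t=\max\{U_t,\delta\}$. It equals $\beta(\delta)/\delta$ if $U_t\le\delta$ and $\ell_t$ otherwise, so it is bounded. Set $\tilde\ell_t=1$ for $t\le0$. Define $\tilde M>1$ and $\tilde\sigma^2$ from $\tilde\ell_1$ as in Section II-A. The mean of $\tilde\ell_1$ under $F_1$ is $\tilde M$, and $\tilde\sigma^2\to\sigma^2$ as $\delta\to0$. Put
$$W_t=\sum_{r=1}^t\big(\tilde\ell_{r-T+1}\cdots\tilde\ell_r-1\big).$$
The *quadratic rule* $\tau_{\rm q}$ uses $a_t=\frac12$ for $t>n$, and
$$a_t=\min\Big\{\frac12,\ \frac\lambda\eta+\frac{\omega^2W_{t-1}^2}{2\tilde\sigma^2n^2}\,\mathbf 1\{|W_{t-1}|>K\sqrt n\}\Big\},\qquad t\le n.\tag{8}$$
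It does not depend on $s$.

**Lemma 3 (Feasibility).** If $K$ is a sufficiently large constant, then $\tau_{\rm q}\in\mathcal C(\eta,\lambda)$ for all large $\eta$. Moreover, $\mathcal L^s_{\rm L}(\tau_{\rm q})\ge s\beta(\lambda/\eta)\ge\lambda s\beta(1/\eta)$ for every $s$.

*Proof.* The bounds on the criteria follow from $a_t\ge\lambda/\eta$. For the ARL, group the terms of $W_t$ by their residue modulo $T$. Under $\mathbb P_\infty$ each group consists of independent, bounded, centered variables. By Kolmogorov's inequality, $\max_{t\le n}|W_t|\le K\sqrt n$ except with probability $C/K^2$. On that event the level equals $\lambda/\eta$ up to time $n$. Hence
$$\liminf\,\mathbb E_\infty\tau_{\rm q}/\eta\ge\int_0^He^{-\lambda v}dv-CH/K^2,$$
which exceeds $1$ for large $K$. ∎

The next lemma locates the statistic given survival. Let $x_r=W_r/(\tilde\sigma^2s)$ and $\mu_r=\mathbb E_\gamma x_r$. Then
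$$\mu_r-\mu_{r-1}=\frac{\tilde M^{|\mathcal S\cap(r-T,r]|}-1}{\tilde\sigma^2s}.\tag{9}$$
At most $2Ts$ of these increments are nonzero, and each lies in $[0,1/s]$. So $\mu_r$ is nondecreasing and lies in $[0,2T]$.

**Lemma 4 (The statistic given survival).** Let $M<\infty$ and define
$$y_t=\sum_{r<t}(\mu_r-\mu_{r-1})\frac{\cosh(\omega r/n)}{\cosh(\omega(t-1)/n)}.$$
In regime (4), for every $\epsilon>0$,
$$\sup_{|\gamma|=s}\ \max_{t\le n}\ \mathbb P_\gamma\big(|x_{t-1}-y_t|>\epsilon\mid\tau_{\rm q}\ge t\big)\to0 .$$

*Proof.* It suffices to show that every sequence of pairs $(\gamma,t)$ has a subsequence along which the probability vanishes. By Helly's theorem, we may assume that $(t-1)/n\to u$ and that $v\mapsto\mu_{\lfloor nv\rfloor}$ converges in $L^1[0,1]$ to a function $\mu$ with values in $[0,2T]$. Summation by parts gives
$$y_t-\mu_{t-1}\to z_*:=-\int_0^u\frac{\omega\sinh\omega v}{\cosh\omega u}\,\mu(v)\,dv.\tag{10}$$
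Put $\nu=\tilde\sigma^2s^2/n$, so that $\nu\to\infty$ and $\nu=o(s)$. Call a sequence of events *negligible* if $\nu^{-1}\log\mathbb P_\gamma(\cdot)\to-\infty$.

*Step 1: moderate deviations.* We use the following case of [17, Corollary 2 and Comment 5]. Consider a stationary centered sequence that is a bounded function of finitely many consecutive i.i.d. variables, with autocovariances summing to $\tilde\sigma^2>0$. Let $\nu\to\infty$ and $\nu/n\to0$. Then its interpolated partial sums, divided by $\tilde\sigma\sqrt{n\nu}$, satisfy the large deviation principle in $C[0,1]$ with speed $\nu$ and good rate function
$$I(z)=\tfrac12\int_0^1\dot z^2 .$$
Here $I(z)=\infty$ unless $z$ is absolutely continuous with $z(0)=0$.

Let $z_n$ be the linear interpolation of the values $x_r-\mu_r$ at the points $r/n$. Note that $\tilde\sigma\sqrt{n\nu}=\tilde\sigma^2s$. Resample the measurements in $\mathcal S$ from $F_0$, and add nominal measurements before time $1$. The increments of $W$ then become stationary.

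This alters the centered partial sums by $O(s)$ bounded centered terms, which form $T$ groups of independent variables. By Hoeffding's maximal inequality, their partial sums exceed $\epsilon's$ in absolute value with probability at most $2Te^{-c(\epsilon')s}$. This is negligible for each $\epsilon'>0$. By exponential equivalence [18, Theorem 4.2.13], $z_n$ satisfies the same principle under $\mathbb P_\gamma$.

*Step 2: the survival probability.* Let $B=2T(\omega+2)$ and $\psi(x)=\frac12\omega^2\min\{x^2,B^2\}$. Let $\tau'$ be the rule obtained from (8) by capping $x_{t-1}^2$ at $B^2$. Uniformly in $r\le n$ and in the data, its levels are
$$a_r=\frac\nu n\big(\psi(x_{r-1})+o(1)\big)=O(\rho^2).$$
Given $Y=(Y_1,Y_2,\dots)$, the levels are known and the $U_r$ are independent. For large $\eta$, therefore,
$$\mathbb P_\gamma(\tau'\ge t\mid Y)=\prod_{r<t}\big(1-\theta_r\mathbf 1\{Y_r=\delta\}\big),$$
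where $\theta_r=a_r/\delta$ off $\mathcal S$ and $\theta_r=\beta(a_r)/\beta(\delta)$ on $\mathcal S$. We take logarithms and use three estimates.

- By (3), $\sum_{r\in\mathcal S,\,r<t}(\theta_r+a_r)=s\cdot o(\rho)=o(\nu)$.
- The second-order terms off $\mathcal S$ total $O(n\rho^4)=o(\nu)$.
- By Azuma's inequality, the martingale $\sum_{r<t,\,r\notin\mathcal S}a_r(\mathbf 1\{Y_r=\delta\}/\delta-1)$ exceeds $\epsilon'\nu$ in absolute value with probability at most $2e^{-c(\epsilon')n}$.

Consequently,
$$\mathbb P_\gamma(\tau'\ge t\mid Y)=e^{-\nu(\Psi(z_n)+e_n)},\qquad\Psi(z)=\int_0^u\psi(\mu(v)+z(v))\,dv,$$
where $\{|e_n|>\epsilon'\}$ is negligible for every $\epsilon'>0$.

The functional $\Psi$ is bounded and continuous, and the left side is at most $1$. Let $J=\min(I+\Psi)$, so that $J\le\Psi(0)\le2T^2\omega^2$. Varadhan's lemma [18, Section 4.3] gives, for every closed set $F$,
$$\nu^{-1}\log\mathbb P_\gamma(\tau'\ge t)\to-J,\qquad\limsup\nu^{-1}\log\mathbb P_\gamma(\tau'\ge t,\,z_n\in F)\le-\inf_F(I+\Psi).\tag{11}$$

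*Step 3: the minimizers.* A minimizer $z$ has $\|z\|_\infty\le\sqrt{2I(z)}\le2T\omega$. So the cap in $\psi$ is inactive in a neighborhood of $z$. The first variation in the direction $v\mapsto\sinh(\omega\min\{v,u\})$ vanishes:
$$0=\int_0^u\big(\omega\dot z\cosh\omega v+\omega^2(\mu+z)\sinh\omega v\big)dv=\omega z(u)\cosh\omega u+\omega^2\int_0^u\mu\sinh\omega v\,dv .$$
Thus $z(u)=z_*$. Since $I+\Psi$ has compact level sets, its infimum over $\{|z(u)-z_*|\ge\epsilon/2\}$ exceeds $J$. Paths with bounded $I$ are equicontinuous, so the same is true, for small enough $\alpha>0$, of the closed set
$$F=\Big\{z:\max_{|v-u|\le\alpha}|z(v)-z_*|\ge3\epsilon/4\Big\}.$$
Now (10) and (11) prove the claim for $\tau'$.

*Step 4: removing the cap.* For large $\eta$, the events $\{\tau_{\rm q}\ge t\}$ and $\{\tau'\ge t\}$ agree unless $\max_{r\le n}|x_r|>B$. That requires $\|z_n\|_\infty\ge2T(\omega+1)$, which has probability at most $\exp\{-\nu(2T^2(\omega+1)^2-o(1))\}$. By (11), this is $o(\mathbb P_\gamma(\tau'\ge t))$. ∎

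### C. Optimality of the Search Rules

**Theorem 3 (Exact Lorden-like optimality).** If $\eta\ge s(T+1)$, then
$$V_{\rm L}(s,\eta)=\mathcal L^s_{\rm L}(\tau_{\rm s})=s\beta(1/\eta).$$
For $s\ge2$ this range is sharp.

(a) If $1<\eta\le s(T+1)-T$, then $\tau_{\rm s}$ is not optimal whenever $\beta$ is differentiable at $1/\eta$.

(b) If $s(T+1)-T<\eta<s(T+1)$, then $\tau_{\rm s}$ is not optimal for sufficiently small Gaussian mean shifts.

In all cases, $V_{\rm L}(s,\eta)\ge s-\lceil\eta/d\rceil$.

*Proof.* The first claim follows from Theorem 1.

(a) Let $a=1/\eta$ and $q=1-a$. Since $q^{-d}-1>d/(\eta-1)\ge1/(s-1)$, we can choose $c$ with $1/(s-1)<c<q^{-d}-1$. Use level $a-\epsilon$ for $t\le d$ and level $a+c\epsilon$ afterwards. At $\epsilon=0$, the derivative of the ARL is $\eta^2(1-q^d-cq^d)>0$.

At most one change-point lies in $[1,d]$, so the criterion equals $\beta(a-\epsilon)+(s-1)\beta(a+c\epsilon)$. Its derivative at $\epsilon=0$ is $\beta'(a)((s-1)c-1)>0$.

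(b) Here $\eta>d+1$. Use level $0$ for $t\le d$ and level $1/(\eta-d)$ afterwards. The ARL is $\eta$ and the criterion is $(s-1)\beta(1/(\eta-d))$. As the shift vanishes, $\beta$ tends to the identity. Finally, $(s-1)/(\eta-d)>s/\eta$ because $\eta<sd$.

For the last claim, use level $0$ up to time $d\lceil\eta/d\rceil$, and then a level arbitrarily close to $1$. ∎

The competing rules in this proof use only the clock and the current measurement. The condition on $\eta$ is therefore needed even for rules without memory.

**Theorem 4 (Order of the Pollak-like value).** There are constants $c,C>0$, depending only on $F_0,F_1,T$, such that for all $s\ge1$ and $\eta>1$,
$$c\,s\beta\big(1/\eta+h(s/\eta)\big)\le V_{\rm P}(s,\eta)\le C\,s\beta\big(1/\eta+h(s/\eta)\big).$$

*Proof.* The upper bound is Theorem 2(a). For the lower bound we may assume $\rho\le\frac12$, since otherwise $V_{\rm P}(s,\eta)\ge V_{\rm P}(s,2s)$ and the case $\rho=\frac12$ gives a bound of order $s$.

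Write $h=h(\rho)\le1$ and $D=\eta h\le2s$. If $D$ is below a fixed constant, the Shewhart test gives the bound. So assume that $D$ is large.

Let $g_t=\min\{\rho(\Lambda_t-1),1\}\in[-1,1]$. Let $\mathbb E_1$ denote expectation when all $T$ measurements in $\Lambda_t$ follow $F_1$. Since $x\min\{x,1\}=\varphi(x)$ for $x\ge-1$,
$$\mathbb E_\infty g_t^2\le h,\qquad\mathbb E_1g_t-\mathbb E_\infty g_t=h/\rho,\qquad\mathbb E_1g_t^2\le2h/\rho.\tag{12}$$
Also, $x\le1+\varphi(x)$ gives $\rho(\beta(h)-h)=\mathbb E_\infty[\rho(\Lambda_1-1);U_1\le h]\le2h$. Hence $s\beta(h)\le3D$.

Let $n=\lceil2\eta\rceil$ and $G_t=\sum_{r\le t-T}(g_r-\mathbb E_\infty g_r)$, which is $\mathcal F_{t-1}$-measurable. At $t\le n$, stop if $G_t\ge D/4$, $U_t\le h$, and an independent coin of probability $p\le\frac12$ succeeds. After time $n$, use level $\frac12$.

Grouping modulo $T$, Kolmogorov's inequality gives $\mathbb P_\infty(\max_{t\le n}G_t\ge D/4)\le48T^2/D\le\frac12$. So the rule is feasible.

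The variable $g_r$ is nondecreasing in each likelihood ratio, and these are stochastically larger under $F_1$. Applying this to $g_r$ and to its positive and negative parts, (12) gives $\mathbb E_\gamma g_r\ge\mathbb E_\infty g_r$ and $\mathbb E_\gamma g_r^2\le3h/\rho$. At most $2Ts$ windows meet $\mathcal S$, so
$$\mathbb E_\gamma G_{\gamma_i}\ge(i-1)D/s,\qquad\sum_{r\le n}\operatorname{Var}_\gamma g_r\le(3+6T)D .$$
Let $i\ge s/2+1$ and $\gamma_i\le n$. Bernstein's inequality, applied to each group, gives $\mathbb P_\gamma(G_{\gamma_i}<D/4)\le Te^{-c_1D}$ with $c_1=c_1(T)>0$. On the other hand,
$$\mathbb P_\gamma(\tau\ge\gamma_i)\ge(1-ph)^n(1-p\beta(h))^{sT}\ge e^{-6p(1+T)D}.$$
Choose the constant $p$ so that $6p(1+T)\le c_1/2$. For large $D$ we then have $\mathbb P_\gamma(G_{\gamma_i}\ge D/4\mid\tau\ge\gamma_i)\ge\frac12$, so $\gamma_i$ contributes at least $p\beta(h)/2$. A change-point after $n$ contributes at least $\frac12$. Thus $\mathcal L_{\rm P}^s(\tau)\ge ps\beta(h)/8$. Since $h\ge1/\eta$, this proves the bound. ∎

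We now come to the main result.

**Theorem 5 (Square-root law).** Let the model be regular.

(a) If $s^2/\eta\to0$, then $V_{\rm P}(s,\eta)\sim s\beta(1/\eta)$.

(b) In regime (4), for every fixed $\lambda\in[0,1)$,
$$V^\lambda_{\rm P}(s,\eta)\sim s\,\beta\Big(\frac{\sigma^2s^2}{2H_\lambda^2\eta^2}\Big).\qquad\text{In particular,}\quad V_{\rm P}(s,\eta)\sim s\,\beta\Big(\frac{\sigma^2s^2}{2\eta^2}\Big).$$
For each $\epsilon_0>0$, one choice of $(H,\delta,\omega,K)$ gives $\liminf\mathcal L^s_{\rm P}(\tau_{\rm q})/V^\lambda_{\rm P}(s,\eta)\ge1-\epsilon_0$ along every sequence satisfying (4).

*Proof.* Theorem 2 and the Shewhart test give (a), and Theorem 2 gives the upper bound in (b). It remains to evaluate $\tau_{\rm q}$, which belongs to $\mathcal C(\eta,\lambda)$ by Lemma 3.

Let $\tilde a=\tilde\sigma^2s^2/(2n^2)$, and fix $\epsilon\in(0,\frac12)$ and a configuration $\gamma$. Let $k$ be the number of change-points up to time $n$. If $k<(1-\epsilon)s$, the later change-points contribute at least $\epsilon s/2$, which eventually exceeds $s\beta(\tilde a)$.

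Otherwise, let $i_0=\lceil\epsilon s\rceil$ and
$$c_i=\cosh(\omega\gamma_i/n),\qquad C_i=\sum_{j\le i}c_j,\qquad w_i=\frac{\omega C_i}{sc_i}.$$
For $i_0<i\le k$, the numbers $w_i$ lie in the fixed interval $[\epsilon\omega/\cosh\omega,\ \omega]$.

The function $j\mapsto\tilde M^j-1$ is superadditive. So the increments (9) dominate the sum of the increments that the changes would produce separately. The change at $\gamma_j$ alone produces increments totaling $1/s$, located in $[\gamma_j,\gamma_j+2T-2]$. This interval precedes $\gamma_i$ when $j\le i-2$. Therefore
$$\omega y_{\gamma_i}\ge\frac{\omega C_{i-2}}{sc_i}\ge w_i-\frac{2\omega}s .$$

By Lemma 4 and (8), given survival to $\gamma_i$, we have $a_{\gamma_i}\ge(1-o(1))\tilde aw_i^2$ with probability $1-o(1)$. The indicator in (8) equals one on this event because $\sqrt n=o(s)$. By (2) and (7), $\gamma_i$ contributes at least $(1-o(1))w_i^{2\kappa}\beta(\tilde a)$. These estimates are uniform in $\gamma$ and in $i_0<i\le k$.

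No placement of the change-points can make the $w_i$ small on average. Indeed, $c_i/C_i\le\log(C_i/C_{i-1})$, so
$$\sum_{i_0<i\le k}\frac1{w_i}\le\frac s\omega\log\frac{C_k}{C_{i_0}}\le\frac s\omega\log\frac{\cosh\omega}\epsilon\le s\Big(1+\frac{\log(1/\epsilon)}\omega\Big).$$
The sum has at least $(1-2\epsilon)s-1$ terms. Jensen's inequality for $x\mapsto x^{-2\kappa}$ gives
$$\liminf\frac{\mathcal L^s_{\rm P}(\tau_{\rm q})}{s\beta(\tilde a)}\ge(1-2\epsilon)^{1+2\kappa}\Big(1+\frac{\log(1/\epsilon)}\omega\Big)^{-2\kappa}.$$
The right side is close to $1$ when $\epsilon$ is small and $\omega$ is then taken large. Finally, $\tilde a\sim\tilde\sigma^2\rho^2/(2H^2)$. Taking $\delta$ small and $H$ close to $H_\lambda$ completes the proof. ∎

By (2), the guarantee for a single change costs exactly the factor $H_\lambda^{-2\kappa}$ in regime (4). With $\lambda$ close to $1$, Lemma 3 shows that $\tau_{\rm q}$ is nearly as good as the Shewhart test for every $s$ under both criteria. In regime (4), the same rule is better under the Pollak-like criterion by a factor that tends to infinity.

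**Theorem 6 (The Shewhart test under the Pollak-like criterion).**

(a) Let $s\ge2$ and $\eta>1$. If $\beta$ is differentiable at $1/\eta$ and is not affine on $[1/\eta,1]$, then $V_{\rm P}(s,\eta)>s\beta(1/\eta)$. Both conditions hold if the law of $\ell_1$ is continuous and its support is an interval. This is the meaning of "continuously distributed" in Section I.

(b) For a regular model and $\eta\to\infty$, we have $V_{\rm P}(s,\eta)\sim s\beta(1/\eta)$ if and only if $s^2/\eta\to0$.

*Proof.* Let $a=1/\eta$ and $n=\lceil2\eta\rceil$. The density $\beta'$ is nonincreasing and is not constant on $(a,1)$; in (b) this holds for large $\eta$. So there is $c_a>0$ such that $g(u)=c_a(\frac{1+a}2-u)$ has conditional mean $0$ under $F_0$ and $1$ under $F_1$, given $U>a$. The constant $c_a$ stays bounded as $a\to0$.

Let $Z_t=(s-1)^{-1}\sum_{r<t}g(U_r)$, and let $[Z_t]_K$ be $Z_t$ clipped to $[-K,K]$. Define $\tau$ by the levels
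$$a_t=a(1+\epsilon k_t),\qquad k_t=\begin{cases}[Z_t]_K-\frac14,&t\le n,\\ 1,&t>n.\end{cases}$$
Since $\mathbb E_\infty\sum_{t\le\tau}a_t=1$, the rule is feasible if $\mathbb E_\infty\sum_{t\le\tau}k_t\le0$.

Given $\tau_{\rm s}\ge t$, the terms of $Z_t$ are independent and $Z_t$ has mean $|\mathcal S\cap[1,t)|/(s-1)$. Without clipping, therefore,
$$a\,\mathbb E_\infty\sum_{t\le\tau_{\rm s}}k_t=\tfrac54(1-a)^n-\tfrac14\le\tfrac54e^{-2}-\tfrac14<0,\tag{13}$$
$$\frac1s\sum_{i=1}^s\mathbb E_\gamma[k_{\gamma_i}\mid\tau_{\rm s}\ge\gamma_i]\ge\frac1s\sum_{i=1}^s\Big(\frac{i-1}{s-1}-\frac14\Big)=\frac14 .\tag{14}$$

(a) Take $K$ so large that clipping never occurs, and let $\epsilon\to0$. The left sides of (13) and (14), with $\tau$ in place of $\tau_{\rm s}$, converge to those displayed. The convergence is uniform in $\gamma$, because $\mathcal S\cap[1,n]$ takes finitely many values. So $\tau$ is feasible for small $\epsilon$, and (7) gives
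$$\mathcal L^s_{\rm P}(\tau)\ge s\beta(a)+\epsilon sa\beta'(a)/4-o(\epsilon).$$

(b) Sufficiency is Theorem 5(a). For necessity, pass to a subsequence along which $s^2/\eta$ has a limit in $(0,\infty]$. If the limit is infinite, then $\eta h(\rho)\ge\eta\min\{\rho^2,1\}h(1)\to\infty$. Theorem 4 and (2) then give $V_{\rm P}/(s\beta(a))\to\infty$.

Suppose that the limit is finite. Given $\tau_{\rm s}\ge t$, the second moment of $Z_t$ is bounded uniformly in $\gamma$ and $t\le n$. So clipping changes the left sides of (13) and (14) by $O(1/K)$.

Take $K\ge1$ and $\epsilon(K+1)\le\frac12$. For $t\le n+1$, the events $\{\tau\ge t\}$ and $\{\tau_{\rm s}\ge t\}$ differ with probability at most
$$2na\epsilon(K+1)+sT\beta(2a)=O(\epsilon K)+o(1),$$
by (3). The second event has probability at least $e^{-2}-o(1)$. Both bounds hold under $\mathbb P_\infty$ and under every $\mathbb P_\gamma$. The terms after time $n$ in (13) become $\mathbb P_\infty(\tau>n)/(1+\epsilon)$.

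Hence (13) and (14) hold for $\tau$ up to errors $O(1/K+\epsilon K^2)+o(1)$. By (2) and (7),
$$\frac{\mathcal L^s_{\rm P}(\tau)}{s\beta(a)}\ge1+\kappa\epsilon\Big(\frac14-O(1/K+\epsilon K^2)\Big)-o(1).$$
Choose $K$ large and then $\epsilon$ small. The rule is eventually feasible, and the lower limit of the ratio exceeds $1$. ∎

Theorem 3 with $T=1$, and Theorem 6(a), also hold in the model of [10], where the durations are arbitrary and unknown. That model contains all configurations with unit durations, so the upper bound persists. The improvements persist because change-points remain at least two steps apart, and longer changes only increase the left side of (14).

## IV. Numerical Results

We evaluate the formulas for the example of [9], in which $F_0=N(0,1)$, $F_1=N(1,1)$, $T=1$ and $s=1000$. Here $\beta(a)=\Phi(\Phi^{-1}(a)+1)$ and $\sigma^2=e-1$.

Under the Lorden-like criterion, the Shewhart test is exactly optimal for $\eta\ge2000$ and is not optimal for $1<\eta\le1999$. At $\eta=1000$ it scores about $18.3$, whereas Theorems 1 and 3 give $500\le V_{\rm L}\le509.2$. The lower value is approached by a rule that merely waits. So the criterion says little about detection ability when $s(T+1)$ is well above $\eta$.

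If instead $s\sim\eta^b$ with $\frac12<b<1$, the Shewhart test is exactly optimal under the Lorden-like criterion for large $\eta$. Under the Pollak-like criterion, the quadratic rule exceeds it by the factor $\eta^{2b-1+o(1)}$.

## V. Conclusion

The two minimax criteria have the same value for one change-point, but they separate when there are several. The Lorden-like problem is solved exactly by the Shewhart test for $\eta\ge s(T+1)$. For regular models, the Pollak-like problem has a transition at $s\asymp\sqrt\eta$. Between that scale and $s\asymp\eta$, quadratic rules approach the optimal value without knowledge of $s$.

The gain comes from raising the alarm level once changes have begun. This also raises the chance of stopping between changes, which the ARL constraint does not penalize. For $s\asymp\sqrt\eta$ and $s\asymp\eta$, Theorem 4 gives the order of the Pollak-like value, but its exact constant remains open.
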